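# Random Phases Make Convex Sparse Kernel Learning Polynomially Well Conditioned

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse kernel learning fits $n$ random features under a 1-norm penalty of weight $\lambda$. Linear convergence guarantees for its solvers assume optimal strong convexity, and the general bounds on that constant depend on the data and can be arbitrarily small. We prove that the uniform random phases in the standard Fourier features $\cos(\omega^Tx+b)$ supply this property by themselves. Fix any data, any frequencies and any nonnegative convex loss. With probability $1-\delta$, the objective is optimally strongly convex on the box $\|w\|_\infty\le B$, provided the box contains the minimizer, with constant $\Omega(\lambda\delta^2/(n^2B))$. This is optimal in $n,\delta,\lambda$ and $B$ simultaneously. No such bound holds for cosine–sine pairs without phases, or for general non-convex losses. For smooth convex losses, with the other parameters fixed, randomized coordinate descent converges linearly and finds the exact signed support in $O(n^3\log n)$ steps. With a small constant steplength it can need $\Omega(n^3)$ steps just to halve its distance to the minimizer. For smooth convex losses and any fixed number of rounds, polynomial bounds also survive repeated sampling and pruning, although the surviving features are no longer independent.

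## Introduction

Random features turn a kernel machine into a linear model (Rahimi and Recht 2007). A 1-norm penalty then removes most of the features, which makes prediction cheap (Yen et al. 2014). Gu et al. (2018) built a complete training pipeline on this idea. Each round samples new features, runs an asynchronous doubly stochastic solver called AsyDSSKL, and prunes the features whose weights are zero.

Two questions about this pipeline remain. Its linear convergence rate depends on an optimal strong convexity constant $\ell$, which is assumed and not estimated. Its pruning step acts on exact zeros, and nothing says how long a solver must run before its zeros are those of the minimizer.

Both questions concern conditioning, and Fourier features appear to be a hard case. On clustered or low-dimensional data the feature columns are almost linearly dependent. The general estimates of $\ell$ use Hoffman constants of the feature matrix, which deteriorate with such dependencies.

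In this paper, we show that these dependencies cannot push $\ell$ below an inverse polynomial. Write $P$ for the objective. For every nonnegative convex loss, with probability $1-\delta$ over uniform phases,

$$\ell\ \ge\ c\,\frac{\lambda^2\delta^2}{n^2P(0)}$$

on the whole sublevel set $\{P\le P(0)\}$, where $c$ is an absolute constant. The result has four main properties. **1) Generality:** The bound does not involve the sample size, input dimension, kernel, geometry of the data or curvature of the loss. **2) No modification:** No noise or ridge term is added. The phases are already part of the feature map. **3) Sharpness:** One training sample attains the bound up to a constant. **4) Exact pruning:** For smooth losses, a first-order method finds exactly which features to keep in polynomial time.

**Novelties.** The paper has two main technical contributions.

1. We prove a sharp quadratic growth inequality for a norm-penalized convex function in the plane, restricted to a random line through the origin (Lemma 3). A phase rotates a column inside the loss. This is not a linear perturbation of the objective, and its first-order effect vanishes at the best phase. We find a quantity that is monotone under the rotation and controls the growth at all scales.
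2. We carry the bound through pruning, where the working set depends on the same phases that must provide the randomness (Theorem 3).

**Notations.** The following notations are used throughout.

1. $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are the Euclidean, 1- and infinity norms.
2. $e_j$ is the $j$-th unit vector, and $e(\theta)=(\cos\theta,\sin\theta)$.
3. $\operatorname{sign}$ acts coordinatewise with $\operatorname{sign}(0)=0$, and $x_+=\max(x,0)$.

## Related Works

This section reviews earlier work on error bounds, on conditioning under randomness, and on sparse random features.

**Error bounds.** Linear convergence without strong convexity goes back to Luo and Tseng (1993). Liu and Wright (2015) used optimal strong convexity, also called quadratic growth, to analyze asynchronous coordinate descent. Bolte et al. (2017) expressed the constant for the Lasso through a Hoffman constant. Chaudhry, Monod, and Yano (2026) bound such constants under the restricted design conditions of high-dimensional statistics. We assume no such conditions. Global condition measures can be poor even on random instances. For example, those used for Frank–Wolfe methods can be exponentially small on Gaussian polytopes (Rademacher and Shu 2020). Bounds on the time to identify a support need a nondegeneracy margin as a further input (Nutini, Schmidt, and Hare 2019).

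**Randomness and conditioning.** Generic linear perturbations give quadratic growth in a qualitative sense (Drusvyatskiy, Ioffe, and Lewis 2016). The Lasso has a unique solution for designs with a density (Tibshirani 2013), and local quadratic growth for suitable Gaussian designs (Celentano, Montanari, and Wei 2020).

The closest quantitative results come from smoothed analysis (Spielman and Teng 2004). Li and Singer (2018) bound the length of the Lasso path, and Anagnostides and Sandholm (2024) prove a polynomial error bound for matrix games. Both perturb every matrix entry independently. Cortild and Cartis (2026) study descent methods on randomly perturbed objectives. Our setting has one random number per column, and each column stays on a fixed ellipse.

We borrow from the isolation lemma (Mulmuley, Vazirani, and Vazirani 1987) and the winner gap method (Beier and Vöcking 2006) the idea of fixing all randomness except that of one variable. We also use the Hardy–Littlewood maximal inequality.

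**Sparse random features.** Yen et al. (2014) proposed the sampling and pruning framework and bounded its approximation error. Hashemi et al. (2023) proved generalization bounds for sparse random feature expansions. Sutherland and Schneider (2015) showed that cosine–sine pairs estimate the Gaussian kernel with lower variance than random phases do. Our results give an advantage in the other direction under a 1-norm penalty. To our knowledge, no data-independent growth bound was known for Fourier features.

## Sparse Kernel Learning with Random Phases

We first recall the feature map and the learning problem, and then state the algorithms.

### Random Features

A continuous, real, shift-invariant positive definite kernel with unit diagonal equals $2\,\mathbb E[\phi(x)\phi(x')]$, where $\phi(x)=\cos(\omega^Tx+b)$. Here $\omega$ follows the spectral distribution of the kernel, and $b$ is independent and uniform on $[0,2\pi)$. We use $n$ features $\phi_j(x)=\cos(\omega_j^Tx+b_j)$. The customary normalizing factor only rescales the weights and $\lambda$.

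### The Learning Problem

Given samples $(X_i,y_i)_{i=1}^l$, a loss $L$ and $\lambda>0$, the problem is

$$\min_{w\in\mathbb R^n}P(w)=\underbrace{\frac1l\sum_{i=1}^lL\Big(\sum_{j=1}^nw_j\phi_j(X_i),\,y_i\Big)}_{F(w)}+\lambda\|w\|_1. \tag{1}$$

We write $P^*$ for its optimal value.

### Algorithms

Algorithm 1 is the outer framework of Yen et al. (2014) and Gu et al. (2018), with exact solves. Algorithm 2 is randomized proximal coordinate descent, to which AsyDSSKL reduces with one thread and a full batch.

**Algorithm 1** Sampling and pruning

1. Start with no features.
2. **for** $r=1,\dots,M$ **do**
3. &emsp;Add $R$ fresh features to the retained ones, giving the working set $\mathcal A_r$.
4. &emsp;Solve (1) on $\mathcal A_r$, and retain the features with nonzero weight.
5. **end for**

**Algorithm 2** Coordinate descent with steplength $1/\Lambda$

1. Start at $w^0=0$.
2. **repeat**
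3. &emsp;Draw a coordinate $j$ uniformly, and compute $\zeta_j(w)=\Lambda w_j-\nabla_jF(w)$.
4. &emsp;Set $w_j\leftarrow\operatorname{sign}(\zeta_j(w))\,(|\zeta_j(w)|-\lambda)_+/\Lambda$.

We write $w^T$ for the iterate after $T$ steps. The *pool version* of Algorithm 1 draws its $R$ features uniformly, with replacement, from a fixed list of $n$ features.

## Conditioning and Convergence Rate Analysis

We give the assumptions, then the growth bound (Theorem 1), and then its consequences for one round (Theorem 2) and several rounds (Theorem 3). All proofs are in the Appendix.

### Preliminaries

**Assumption 1** (Convex loss)**.** *Each $L(\cdot,y_i)$ is a finite, nonnegative convex function on $\mathbb R$, and $P(0)>0$.*

Put $B_0=P(0)/\lambda$, which does not depend on the features. Every $w$ with $P(w)\le P(0)$, and hence every minimizer, lies in $\Omega=\{w:\|w\|_1\le B_0\}$.

**Assumption 2** (Random phases)**.** *The data and frequencies are fixed. The phases are independent, each with density at most $\beta/(2\pi)$ on the circle.*

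Standard features have $\beta=1$, after conditioning on the frequencies. The frequencies may depend on the data and on each other.

**Assumption 3** (Smoothness)**.** *Each $L(\cdot,y_i)$ has an $L_{\max}$-Lipschitz derivative, where $L_{\max}>0$.*

Since $|\phi_j|\le1$, $L_{\max}$ is also a coordinate Lipschitz constant for $\nabla F$. Theorem 1 does not need this assumption.

**Definition 1.** *Problem (1) is **$K$-conditioned** if it has a unique minimizer $w^*$ and*

$$\|w-w^*\|^2\le K\,(P(w)-P^*) \tag{2}$$

*for all $w\in\Omega$. Under Assumption 3, it has **margin $\mu$** if, for every $j$, either $L_{\max}|w_j^*|\ge\mu$, or $w_j^*=0$ and $|\nabla_jF(w^*)|\le\lambda-\mu$.*

Inequality (2) is optimal strong convexity with $\ell=2/K$. The restriction to a bounded set is necessary in general. When $n>l$, the objective grows only linearly along the null space of the feature matrix.

Call $j$ *critical* if, after feature $j$ is deleted, the optimal value can be lowered by adding its frequency back with some phase and penalty $\lambda/2$. Let $\bar n\le n$ be the expected number of critical indices.

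### Optimal Strong Convexity

**Theorem 1.** *Under Assumptions 1 and 2, $P$ almost surely has a unique minimizer $w^*$. Fix $B>0$ and $\delta\in(0,\frac12]$, and put*

$$K=10^8\,\frac{\beta^2n^2B}{\lambda\delta^2}. \tag{3}$$

*Each of the following statements holds with probability at least $1-\delta$.*

*(a) If $\|w^*\|_\infty\le B$, then (2) holds for all $\|w\|_\infty\le B$.*

*(b) If $\|w^*\|_\infty\le B$, then $\|w-w^*\|_1^2\le4K\ln^2(en/\delta)\,(P(w)-P^*)$ for all $\|w\|_\infty\le B$.*

*(c) If $\|w^*\|_\infty\le B$, then (2) holds for all $\|w\|_1\le B$ with $K$ replaced by $2B/\lambda+K\bar n^2/n^2$.*

**Remark 1.** For $B=B_0$ the condition on $w^*$ is automatic. Nonsmooth losses, such as the hinge loss of the 1-norm SVM, are covered. Part (b) controls the error of the predictor at every test point, since that error is at most $\|w-w^*\|_1$. Part (c) shows that clearly irrelevant frequencies do not count toward $n$. We have not optimized the numerical constant.

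### Convergence Rate Analysis

From now on $B=B_0$ in (3), and

$$\mu=\frac{\lambda\delta^2}{4\beta^2n^2}. \tag{4}$$

**One Round.** We first consider a fixed set of $n$ random features.

**Theorem 2.** *Under Assumptions 1–3, with probability at least $1-2\delta$, problem (1) is $K$-conditioned and has margin $\mu$. Fix any phases for which this holds. Let $\Lambda\ge L_{\max}$ and $H=1+\Lambda K$. Over the random draws of the algorithms, the following hold.*

*(a) Algorithm 2 satisfies $\mathbb EP(w^T)-P^*\le\big(1-\frac1{2nH}\big)^TP(0)$.*

*(b) With probability at least $1-2\delta$, $\operatorname{sign}(w^T)=\operatorname{sign}(w^*)$ for all $T\ge10nH\ln(\beta nH/\delta)$.*

*(c) If $MR\ge6nH\ln(\beta nH/\delta)$, the pool version of Algorithm 1 returns exactly $w^*$ with probability at least $1-\delta$.*

The usual restart argument (see Fercoq and Qu 2020) transfers the linear rate to other solvers.

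**Corollary 1.** *Let (1) be $K$-conditioned. Suppose that $T$ steps of a solver, started at any $w\in\Omega$, return $w'$ with*

$$\mathbb EP(w')-P^*\le T^{-p}\big(c_1\|w-w^*\|^2+c_2(P(w)-P^*)\big).$$

*Start at $0$, and restart every $\lceil(2c_1K+2c_2)^{1/p}\rceil$ steps from the better of $w$ and $w'$. Then each period at least halves the expected objective gap.*

**Remark 2.** The accelerated method of Fercoq and Richtárik (2015) has $p=2$, $c_1=2n^2L_{\max}$ and $c_2=4n^2$. Its period is therefore $O(n^2)$ when the other parameters are fixed. Inequality (11) of Gu et al. (2018) states such a bound for AsyDSSKL with steplength $\gamma$, with $p=1$, $c_1=nL_{\max}/(2\gamma)$ and $c_2=n$. We do not reprove that bound. Wherever it holds, restarted AsyDSSKL converges linearly at an explicit rate, and optimal strong convexity no longer has to be assumed.

**Several Rounds.** After pruning, Assumption 2 fails, because the retained features were selected according to their phases.

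**Theorem 3.** *Suppose Assumptions 1 and 3 hold, and run Algorithm 1 with independent standard features. Let $n=MR$, $\delta\in(0,\frac12]$ and $Q=2n/\delta+L_{\max}B_0/\lambda$. There is an absolute constant $C$ for which the following hold.*

*(a) With probability at least $1-2M\delta$, the problem of every round $r\le M$ is $(B_0/\lambda)Q^{C6^r}$-conditioned and has margin $\lambda Q^{-C6^r}$. Moreover, replace each exact solve by $\lceil Q^{C6^M}\rceil$ steps of Algorithm 2 with $\Lambda=L_{\max}$. With probability at least $1-4M\delta$, every round then retains exactly the same features as before.*

*(b) Suppose instead that, before each solve, every retained phase is shifted by an independent uniform variable on $[-\pi/\beta,\pi/\beta]$, where $\beta\ge\pi$. With probability at least $1-2M\delta$, every round is $K$-conditioned and has margin $\mu$, with $K$ and $\mu$ from (3) and (4). Each round of shifts raises the expected optimal value over the retained features by at most $\pi^2(L_{\max}B_0^2+\lambda B_0)/(4\beta^2)$.*

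**Remark 3.** Part (a) is polynomial for fixed $M$, but its degree grows exponentially with $M$, so it is a qualitative guarantee. Part (b) is polynomial in $M$ as well, at the price of a small change to the algorithm.

## Worst-Case Instances

The following instances show that the growth constant is sharp and that both assumptions of Theorem 1 are needed.

**Theorem 4.**

*(a) **The constant is optimal.** For all $n,\lambda,B$ and $\delta\in(0,\frac12]$, there is a one-sample problem satisfying Assumption 1, with $B_0=B$, that has the following property. For any frequencies and uniform phases, with probability at least $\delta$, it is not $K$-conditioned for any $K<2n^2B/(\pi^2\lambda\delta^2)$.*

*(b) **The phases are needed.** Use the pairs $\cos(\omega_jx),\sin(\omega_jx)$ with any fixed number, at least two, of independent Gaussian frequencies. For every $K$, there is a one-sample least squares problem with $\lambda=1$ and $B_0=2$ that is not $K$-conditioned with probability at least $0.99$.*

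*(c) **Convexity is needed.** There is a problem with one fixed frequency and a nonnegative polynomial loss such that, for every phase, the minimizers are $\pm1$ and $P(w)-P^*=O((w-1)^4)$ as $w\to1$.*

*(d) **Cubic time can be needed.** Take one sample, $L(z)=\frac12(z-8)^2$, $\lambda=1$, $n\ge110$, $\Lambda\ge18$ and uniform phases. With probability at least $\frac12$ over the phases, Algorithm 2 satisfies $\mathbb E\|w^T-w^*\|\ge\frac12\|w^0-w^*\|$ for all $T\le\Lambda n^3/24000$.*

**Remark 4.** In (d) we have $L_{\max}=1$ and $B_0=32$. Theorem 2(a) and (2) show that $O(\Lambda n^3\log n)$ steps reach any fixed accuracy in distance, for fixed $\delta$. The exponent three is therefore exact for these steplengths.

## Conclusion

For convex losses, the random phases of Fourier features make sparse kernel learning optimally strongly convex on bounded sets, on every data set. The worst-case constant has the exact order $\lambda\delta^2/(n^2B)$. For smooth losses this gives explicit linear rates and exact pruning in polynomial time, for any fixed number of rounds. We have not determined whether the unmodified framework admits a bound that is also polynomial in the number of rounds.

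## Appendix

### A Convex Function along a Random Line

Here $V:\mathbb R^2\to[0,\infty)$ is convex and $W(u)=V(u)+\lambda\|u\|$. Measure means outer Lebesgue measure. The first lemma is the classical maximal inequality.

**Lemma 1.** *Let $k$ be monotone on an interval $J$, with $\sup k-\inf k\le D$, and let $A>0$. The set of $s\in J$ such that $|k(s')-k(s)|>A|s'-s|$ for some $s'\in J$ has measure at most $5D/A$.*

*Proof.* Each such $s$ is an endpoint of a closed interval $I\subseteq J$ over which $k$ changes by more than $A|I|$. These intervals have length below $D/A$. By Vitali's covering lemma, the fivefold enlargements of a countable disjoint subfamily cover them all. The total change of $k$ over disjoint intervals is at most $D$, so their total length is at most $D/A$. ∎

The main step concerns segments of rays inside a strip.

**Lemma 2.** *Let $a>0$, $0<\rho\le1$ and $p_s(x)=W(x,sx)$. For all $s\in[-1,1]$ outside a set of measure at most $14\rho$, the function $p_s$ has a unique minimizer $\xi(s)$ on $[a,4a]$, and*

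$$(x-\xi(s))^2\le\frac{1536\,a}{\lambda\rho^2}\big(p_s(x)-p_s(\xi(s))\big)\qquad\text{for all }x\in[a,4a]. \tag{5}$$

*Proof.* For each $s\in[-2,2]$, choose a minimizer $\xi(s)$ of $p_s$ on $[a,4a]$, and let $m(s)$ be the minimum.

*Step 1: comparing two rays.* Put $\psi(s)=\sqrt{1+s^2}$ and

$$W_s(x,y)=V(x,y)+\lambda\,\frac{x+sy}{\psi(s)}.$$

This function is convex and equals $W$ on the ray $y=sx$, $x>0$. The function $v\mapsto\min_{x\in[a,4a]}W_s(x,sx+v)$ is finite and convex, with value $m(s)$ at $0$. Let $\tau(s)$ be a subgradient at $0$. Then $W_s(x,y)\ge m(s)+\tau(s)(y-sx)$ whenever $x\in[a,4a]$.

Also,

$$W(x,s'x)-W_s(x,s'x)=\lambda x\big[\psi(s')-\psi(s)-\tfrac{d\psi}{ds}(s)(s'-s)\big].$$

The second derivative of $\psi$ is at least $5^{-3/2}>1/12$ on $[-2,2]$. So, for $s,s'\in[-2,2]$ and $x\in[a,4a]$,

$$p_{s'}(x)\ge m(s)+\tau(s)\,x\,(s'-s)+\frac{\lambda x}{24}(s'-s)^2. \tag{6}$$

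Define $q(s)=\tau(s)/\xi(s)$ and $\alpha=s'-s$. Below, unprimed and primed letters denote values at $s$ and $s'$. Apply (6) at $x=\xi'$, apply it again with $s$ and $s'$ exchanged, and add. This gives

$$p_s(x)-m(s)\ge\alpha\,\xi'\,(q\xi-q'x)+\frac{\lambda(x+\xi')}{24}\alpha^2. \tag{7}$$

*Step 2: $q$ is strongly increasing.* Take $x=\xi$ in (7) and divide by $\xi\xi'$. We obtain

$$\alpha(q'-q)\ge\frac{\lambda\alpha^2}{24}\Big(\frac1\xi+\frac1{\xi'}\Big)\ge\nu\alpha^2,\qquad \nu=\frac\lambda{48a}.$$

Let $s_0=\sup\big(\{-2\}\cup\{s:q(s)\le0\}\big)$. Then $q(s)\ge\nu(s-s_0)$ for $s>s_0$, and $q(s)\le-\nu(s_0-s)$ for $s<s_0$.

*Step 3: the exceptional set.* Consider the two possibly empty intervals $[-2,s_0-\rho]$ and $[s_0+\rho,2]$. On each, $k=1/q$ is monotone, has constant sign, and satisfies $|k|\le1/(\nu\rho)$. Apply Lemma 1 on each with $A=1/(\nu\rho^2)$, and discard the two resulting sets. Also discard all $s$ with $|s-s_0|<2\rho$.

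The discarded measure is at most $5\rho+5\rho+4\rho$. Every remaining $s\in[-1,1]$ satisfies

$$|k(s)|\le\frac1{2\nu\rho},\qquad|k(s+\alpha)-k(s)|\le A|\alpha|\quad\text{for }|\alpha|\le\rho. \tag{8}$$

*Step 4: growth.* Fix such an $s$ and any $x\in[a,4a]$. Put $h=x-\xi$, so that $|h|\le3a$, and choose

$$\alpha=-\frac{hk}{8aA}.$$

Then $A|\alpha|\le\frac38|k|$, and the first bound in (8) gives $|\alpha|\le\rho$. The second bound gives $k/k'\ge\frac12$ and $|\xi(k'-k)/k|\le|h|/2$. Hence

$$q\xi-q'x=q'\Big(\xi\,\frac{k'-k}{k}-h\Big)=-\vartheta\,q'h\qquad\text{for some }\vartheta\in[\tfrac12,\tfrac32].$$

Substitute this into (7), and drop the last term:

$$p_s(x)-m(s)\ge\frac{\vartheta\,\xi'}{8aA}\cdot\frac k{k'}\,h^2\ge\frac{h^2}{32A}.$$

Since $32A=1536a/(\lambda\rho^2)$, this is (5), which also implies uniqueness. ∎

For an angle $\theta$, put $g_\theta(t)=W(te(\theta))$. Let $\kappa(\theta)\in[0,\infty]$ be the least constant such that

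$$(t-t^*)^2\le\kappa(\theta)\,\big(g_\theta(t)-g_\theta(t^*)\big)$$

whenever $t^*$ minimizes $g_\theta$ on $\mathbb R$ and $|t|,|t^*|\le B$. It is infinite if no finite constant works.

**Lemma 3.** *If $\theta$ has density at most $\beta/(2\pi)$, then for all $z>0$,*

$$\Pr(\kappa(\theta)>z)\le5000\,\beta\sqrt{\frac B{\lambda z}}. \tag{9}$$

*Proof.* Let $\rho=157\sqrt{B/(\lambda z)}$. We may assume $\rho\le1$, since otherwise the right side of (9) exceeds one. Put $K_0=1536B/(\lambda\rho^2)$, so that $B/\lambda\le16K_0\le z$.

*Rays.* Apply Lemma 2 with $a_i=2^{-i}B$ and $\rho_i=2^{-i/2}\rho$ for all $i\ge2$. The constant in (5) is $K_0$ for every $i$. The exceptional slopes have total measure at most $14\rho\sum_{i\ge2}2^{-i/2}\le24\rho$.

Fix any other $s\in[-1,1]$. Let $x\ne x^*$ lie in $[0,B]$, with $x^*$ minimizing $p_s$ on $[0,\infty)$. Choose $i$ with $2a_i<\max(x,x^*)\le4a_i$. Set $\hat x=\max(x,a_i)$ and $\hat x^*=\max(x^*,a_i)$.

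By convexity, $\hat x^*$ minimizes $p_s$ on $[a_i,4a_i]$. Since $\hat x$ lies between $x$ and $x^*$, we have $p_s(\hat x)\le p_s(x)$. Also $|\hat x-\hat x^*|\ge|x-x^*|/2$. Thus (5) gives

$$(x-x^*)^2\le4K_0\big(p_s(x)-p_s(x^*)\big).$$

In the arclength variable $t=x\sqrt{1+s^2}$, the constant is at most $8K_0$.

The map $s\mapsto\arctan s$ is 1-Lipschitz, and the other three quarters of the circle follow by rotating $V$. So the exceptional rays have angular measure at most $96\rho$. Outside a set of angles of measure $192\rho$, both rays $\theta$ and $\theta+\pi$ have constant $8K_0$.

*Lines.* For such $\theta$, it remains to treat $t$ and $t^*$ of opposite signs, say $t<0<t^*$. The convex function $v\mapsto V(ve(\theta))+\lambda v$ agrees with $g_\theta$ on $[0,\infty)$. It therefore has a local, and hence global, minimum at $t^*$, and is nonincreasing on $(-\infty,0]$. This gives $g_\theta(t)\ge g_\theta(0)+2\lambda|t|$. Consequently,

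$$(t-t^*)^2\le2B|t|+2(t^*)^2\le\frac B\lambda\big(g_\theta(t)-g_\theta(0)\big)+16K_0\big(g_\theta(0)-g_\theta(t^*)\big).$$

So $\kappa(\theta)\le16K_0\le z$, except with probability $192\beta\rho/(2\pi)\le31\beta\rho$. This proves (9). ∎

### Proof of Theorem 1

Fix $j$, and condition on all phases except $b_j$. For $u\in\mathbb R^2$, define

$$V_j(u)=\min_{(w_k)_{k\ne j}}\Big\{\frac1l\sum_iL\Big(u_1\cos(\omega_j^TX_i)-u_2\sin(\omega_j^TX_i)+\sum_{k\ne j}w_k\phi_k(X_i),\,y_i\Big)+\lambda\sum_{k\ne j}|w_k|\Big\}.$$

This function is finite, nonnegative and convex, and it does not depend on $b_j$. The addition formula for the cosine gives

$$\min\{P(w):w_j=t\}=V_j(te(b_j))+\lambda|t|. \tag{10}$$

Let $\kappa_j$ be the constant $\kappa(b_j)$ for $V=V_j$. If $w^*$ minimizes $P$, then $w_j^*$ minimizes (10). So, whenever $|w_j|,|w_j^*|\le B$ and $\kappa_j<\infty$,

$$(w_j-w_j^*)^2\le\kappa_j\,(P(w)-P^*). \tag{11}$$

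By Lemma 3,

$$\Pr(\kappa_j>z)\le c/\sqrt z,\qquad c=5000\beta\sqrt{B/\lambda}. \tag{12}$$

These events are Borel, being projections of $\sigma$-compact sets. In particular, all $\kappa_j$ are almost surely finite. Taking $B=B_0$ in (11) proves uniqueness.

(a) If $\sum_j\kappa_j>z$, then $\sum_j\min(\kappa_j,z)\ge z$. Markov's inequality and (12) give

$$\Pr\Big(\sum_j\kappa_j>z\Big)\le\frac1z\sum_j\mathbb E\min(\kappa_j,z)\le\frac{2nc}{\sqrt z}. \tag{13}$$

No independence among the $\kappa_j$ is used. Take $z=(2nc/\delta)^2=K$, and sum (11) over $j$.

(b) In the same way, $\Pr(\sum_j\sqrt{\kappa_j}>z)\le nc\,(1+\ln(z/c))/z$ for $z\ge c$. Take $z=(4nc/\delta)\ln(en/\delta)$. Then $1+\ln(z/c)\le3\ln(en/\delta)$, so the probability is at most $\delta$. Sum the square roots of (11), and note that $z^2=4K\ln^2(en/\delta)$.

(c) Index $j$ is critical exactly when $V_j(u)+\frac\lambda2\|u\|<V_j(0)$ for some $u$. This event does not depend on $b_j$, so

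$$\Pr(\kappa_j>z,\ j\text{ critical})\le\Pr(j\text{ critical})\,c/\sqrt z.$$

As in (13), the critical $\kappa_j$ sum to at most $K\bar n^2/n^2$ with probability at least $1-\delta$.

For any other $j$, (10) gives $w_j^*=0$ and $|w_j|\le2(P(w)-P^*)/\lambda$. If $\|w\|_1\le B$, these indices together contribute at most $2B(P(w)-P^*)/\lambda$ to $\|w-w^*\|^2$. ∎

### Proof of Theorem 2 and Corollary 1

**Lemma 4.** *Under Assumptions 1–3, condition on all phases except $b_j$, and let $0<\mu\le\lambda/2$. The probability that some minimizer violates the margin condition at $j$ is at most $2\beta\sqrt{\mu/\lambda}$.*

*Proof.* Hold fixed the minimizing weights in the definition of $V_j(u)$. This gives a quadratic upper bound on $V_j$, with curvature $L_{\max}$, that touches it at $u$. Since $V_j$ is convex, it has an $L_{\max}$-Lipschitz gradient. The same touching argument shows that $U(t)=V_j(te(b_j))$ satisfies $U'(w_j^*)=\nabla_jF(w^*)$ at any minimizer $w^*$.

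Suppose $\big||U'(0)|-\lambda\big|\ge\mu$. If $w_j^*=0$, optimality gives $|U'(0)|\le\lambda$, so $|\nabla_jF(w^*)|\le\lambda-\mu$. Otherwise $|U'(w_j^*)|=\lambda$, so $L_{\max}|w_j^*|\ge\mu$. In both cases the margin condition holds.

Now $U'(0)=D\cos(b_j-\theta_0)$, where $D=\|\nabla V_j(0)\|$ and $\theta_0$ do not depend on $b_j$. The event $\big||U'(0)|-\lambda\big|<\mu$ is empty unless $D\ge\lambda/2$. In that case it confines $|\cos(b_j-\theta_0)|$ to an interval of length at most $4\mu/\lambda$.

For a uniform angle, the absolute cosine has an increasing density on $[0,1]$. A subinterval of length $h$ therefore has probability at most $\frac2\pi\arccos(1-h)\le\sqrt h$. Multiplying by $\beta$ completes the proof. ∎

**Lemma 5.** *Let (1) be $K$-conditioned with margin $\mu$, let $\Lambda\ge L_{\max}$, and put $H=1+\Lambda K$. For $w\in\Omega$ and $\eta=P(w)-P^*$,*

$$\big||\zeta_j(w^*)|-\lambda\big|\ge\mu,\qquad|\zeta_j(w)-\zeta_j(w^*)|\le2\sqrt{\Lambda H\eta}. \tag{14}$$

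*If $\eta<\eta_0:=\mu^2/(4\Lambda H)$, then updating any coordinate $j$ gives it the sign of $w_j^*$, and the support of $w$ contains that of $w^*$.*

*Proof.* If $w_j^*\ne0$, then $|\zeta_j(w^*)|=\Lambda|w_j^*|+\lambda$. Otherwise $|\zeta_j(w^*)|=|\nabla_jF(w^*)|$. The first inequality follows.

The convex function $F(v)-\langle\nabla F(w^*),v\rangle$ is minimized at $w^*$. Its gap at $w$ is at most $\eta$, because $-\nabla F(w^*)$ is a subgradient of $\lambda\|\cdot\|_1$ at $w^*$. One coordinate gradient step on this function shows that $|\nabla_jF(w)-\nabla_jF(w^*)|^2\le2\Lambda\eta$. Hence

$$|\zeta_j(w)-\zeta_j(w^*)|\le\Lambda\sqrt{K\eta}+\sqrt{2\Lambda\eta}\le2\sqrt{\Lambda H\eta}.$$

If $\eta<\eta_0$, this is less than $\mu$. Then $\zeta_j(w)$ and $\zeta_j(w^*)$ lie on the same side of each of $\pm\lambda$. Since $w^*$ is a fixed point of the update, the signs agree. Finally, $\Lambda|w_j-w_j^*|<\mu\le\Lambda|w_j^*|$ on the support of $w^*$, so $w_j\ne0$ there. ∎

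*Proof of Theorem 2.* With $\mu$ from (4), Lemma 4 gives failure probability at most $\delta/n$ for each $j$. Together with Theorem 1(a), this proves the first assertion.

We next recall two standard inequalities (Richtárik and Takáč 2014; Lu and Xiao 2015). Let $\bar w$ minimize the separable model

$$\mathcal M(v)=F(w)+\langle\nabla F(w),v-w\rangle+\tfrac\Lambda2\|v-w\|^2+\lambda\|v\|_1.$$

The next iterate $w^+$ copies one random coordinate of $\bar w$. By smoothness, $P(w^+)\le P(w)$ and $\mathbb EP(w^+)\le(1-\frac1n)P(w)+\frac1n\mathcal M(\bar w)$. Also, for any $u$,

$$\mathbb E\|w^+-u\|^2=(1-\tfrac1n)\|w-u\|^2+\tfrac1n\|\bar w-u\|^2,$$

$$\mathcal M(\bar w)+\tfrac\Lambda2\|\bar w-u\|^2\le\mathcal M(u)\le P(u)+\tfrac\Lambda2\|u-w\|^2.$$

Therefore

$$\mathbb EP(w^+)\le(1-\tfrac1n)P(w)+\tfrac1n\big(P(u)+\tfrac\Lambda2\|u-w\|^2\big), \tag{15}$$

$$\mathbb E\big[P(w^+)+\tfrac\Lambda2\|w^+-u\|^2\big]\le P(w)+\tfrac\Lambda2\|w-u\|^2-\tfrac1n\big(P(w)-P(u)\big). \tag{16}$$

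(a) The objective never increases, so the iterates stay in $\Omega$. Take $u=w+(w^*-w)/H$ in (15). By convexity and (2),

$$P(u)+\tfrac\Lambda2\|u-w\|^2\le P(w)-\frac{P(w)-P^*}{2H}.$$

Each step therefore contracts the expected gap by the factor $1-1/(2nH)$.

(b) Equations (3) and (4) give $P(0)/\eta_0\le(\beta nH/\delta)^2$. By (a) and Markov's inequality, the gap is below $\eta_0$ after $\lceil6nH\ln(\beta nH/\delta)\rceil$ steps, except with probability $\delta$. It stays below $\eta_0$ afterwards.

In the next $\lceil n\ln(n/\delta)\rceil$ steps, every coordinate is updated, except with probability $\delta$. Lemma 5 shows that the signs are correct from then on. The two step counts sum to at most $10nH\ln(\beta nH/\delta)$.

(c) Starting from the previous solution, $R$ coordinate steps on the drawn indices stay within the working set. The exact solve does at least as well. So the bound in (a) holds with $T=MR$, and the final gap is below $\eta_0$ except with probability $\delta$. By Lemma 5, the last working set then contains the support of $w^*$, so the exact solve returns $w^*$. ∎

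*Proof of Corollary 1.* Every restart point satisfies $P(w)\le P(0)$, so it lies in $\Omega$. Substitute (2) into the assumed bound. ∎

### Proof of Theorem 3

Put $G=\lambda+2L_{\max}B_0$, and take $\Lambda=L_{\max}$. We first show that the support is stable under a small change of one phase.

**Lemma 6.** *Let (1) be $K$-conditioned with margin $\mu\le\lambda$, and put $H=1+L_{\max}K$. If one phase changes by at most $\rho=\mu^2/(20G^2H)$, every minimizer of the new problem has the same support as $w^*$.*

*Proof.* A nonnegative smooth loss satisfies $|L'(0,y_i)|^2\le2L_{\max}L(0,y_i)$. So, for any predictions $z_i\in[-B_0,B_0]$,

$$\frac1l\sum_i|L'(z_i,y_i)|\le\sqrt{2L_{\max}\lambda B_0}+L_{\max}B_0\le G.$$

Mark the new problem with tildes. On $\Omega$, predictions lie in $[-B_0,B_0]$ and change by at most $B_0\rho$. Hence $|\tilde P-P|\le GB_0\rho$ and $|\nabla_k\tilde F-\nabla_kF|\le2G\rho$ on $\Omega$.

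A minimizer $\tilde w$ of $\tilde P$ lies in $\Omega$ and satisfies $P(\tilde w)-P^*\le2GB_0\rho$. By (14),

$$|\tilde\zeta_k(\tilde w)-\zeta_k(w^*)|\le2G\rho+2\sqrt{2L_{\max}B_0HG\rho}\le4G\sqrt{H\rho}<\mu.$$

Both minimizers are fixed points of their own updates. The first inequality in (14) now shows that their signs agree. ∎

*Proof of (a).* Draw all $n=MR$ features in advance, and condition on the frequencies. Break ties by taking the minimizer of least Euclidean norm. Then $\mathcal A_r=\mathcal A_r(b)$ is a function of the phase vector $b$.

Set $\beta_1=1$. Given $\beta_r$, define $K_r$ and $\mu_r$ by (3) and (4) with $\beta=\beta_r$, and put

$$H_r=1+L_{\max}K_r,\qquad\rho_r=\frac{\mu_r^2}{20G^2H_r},\qquad\beta_{r+1}=\lceil2\pi/\rho_r\rceil.$$

The $\beta_r$ increase and the $\rho_r$ decrease. Let $\mathcal G_r$ be the event that every round $i\le r$ is $K_i$-conditioned with margin $\mu_i$, and let $\mathcal G_0$ be the whole space. We claim that

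$$\Pr(\mathcal G_{r-1}\setminus\mathcal G_r)\le2\delta. \tag{17}$$

For $r=1$, this follows from Theorem 2.

Let $r\ge2$, and fix $j$. On $\mathcal G_{r-1}$, changing $b_j$ by at most $\rho_{r-1}$ leaves $\mathcal A_r$ unchanged. This follows by applying Lemma 6 to rounds $1,\dots,r-1$ in turn. Take $\beta_r$ equally spaced angles, and replace $b_j$ by each of them. This produces a list of at most $\beta_r$ working sets that *does not depend on $b_j$*. On $\mathcal G_{r-1}$, the true $\mathcal A_r$ is in the list.

Condition on the other phases. Apply Lemmas 3 and 4, with $b_j$ uniform, to each listed set that contains $j$, and take a union bound. With $\kappa_j$ referring to round $r$, we get

$$\Pr(\mathcal G_{r-1},\ j\in\mathcal A_r,\ \kappa_j>z)\le5000\beta_r\sqrt{B_0/(\lambda z)},$$

$$\Pr(\mathcal G_{r-1},\ j\in\mathcal A_r,\ \text{margin }\mu_r\text{ fails at }j)\le2\beta_r\sqrt{\mu_r/\lambda}=\delta/n.$$

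The summation in (13), restricted to $\mathcal G_{r-1}$, now proves (17). Hence $\Pr(\mathcal G_M)\ge1-2M\delta$.

We have $G\le3\lambda Q$, $\mu_r\ge\lambda/(\beta_rQ)^2$ and $H_r\le10^8\beta_r^2Q^3$. Since $Q\ge4$, it follows that $\beta_{r+1}\le\beta_r^6Q^{C'}$ for an absolute constant $C'$. Thus $\beta_r\le Q^{C'6^r}$, which gives the stated bounds on $K_r$ and $\mu_r$.

The proof of Theorem 2(b) uses only the conditioning, the margin, and the fact that there are at most $n$ features. On $\mathcal G_M$, Algorithm 2 therefore finds the correct support in each round within the stated number of steps, except with probability $2\delta$. A union bound over the rounds finishes the proof. ∎

*Proof of (b).* Given the past, the phases in the new working set are independent, with densities at most $\beta/(2\pi)$. Apply the first assertion of Theorem 2 in each round.

For the cost, let $\varepsilon=\pi/\beta\le1$ and $\sigma=\sin\varepsilon/\varepsilon\ge1-\varepsilon^2/6$. A shifted feature has mean $\sigma\phi_j(X_i)$ and variance at most $\varepsilon^2/3$. Take the previous solution $w\in\Omega$, and use the weights $w/\sigma$. The new predictions are unbiased, with variance at most $B_0^2\varepsilon^2/(3\sigma^2)$. By smoothness, the expected loss rises by at most $L_{\max}B_0^2\varepsilon^2/4$. The penalty rises by at most $\lambda B_0\varepsilon^2/5$. ∎

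### Proof of Theorem 4

With one sample and uniform phases, we may flip the signs of the features so that $\phi_j(X_1)=a_j=\cos\chi_j$. The $\chi_j$ are independent and uniform on $[0,\pi/2]$. Relabel them so that $\chi_1<\chi_2<\cdots$.

(a) Take $L(z)=\lambda(B-z)_+$, so that $P(0)=\lambda B$. Since $P(w)\ge\lambda B+\lambda\sum_j(|w_j|-a_jw_j)$, the unique minimizer is almost surely $0$. The point $Be_1\in\Omega$ has gap $\lambda B(1-a_1)\le\lambda B\chi_1^2/2$. Hence any valid $K$ is at least $2B/(\lambda\chi_1^2)$. Finally,

$$\Pr(\chi_1\le\pi\delta/n)=1-(1-2\delta/n)^n\ge1-e^{-2\delta}\ge\delta.$$

(b) Take $X_1=\varepsilon$ and $L(z)=\frac12(z-2)^2$. Almost surely the $|\omega_j|$ are distinct. For small $\varepsilon$, the two largest absolute feature values $a_1>a_2$ belong to cosines, and both tend to $1$ as $\varepsilon\to0$.

The unique minimizer is $w^*=(z/a_1)e_1$, where $z=2-1/a_1$. The point $w=(z/a_2)e_2$ lies in $\Omega$. Its gap $z(1/a_2-1/a_1)$ tends to $0$, while $\|w-w^*\|^2$ tends to $2$. The least valid $K$ therefore tends to infinity almost surely, and hence in probability.

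(c) Take $n=1$, $\omega_1=1$, $\lambda=16$ and $X_i=2\pi i/9$ for $i=1,\dots,9$. Define the even polynomial

$$E(t)=6(t^2-1)^4-(t^6-5t^4+15t^2+5)=\sum_{k=0}^4E_kt^{2k}.$$

Expanding shows that

$$E(t)+16t=(t-1)^4\big[6(t+1)^4-t^2-4t-5\big],$$

and the bracket is positive for $t\ge0$.

For $k\le4$ and every $b$, the average of $\cos^{2k}(X_i+b)$ over the nine points is $\binom{2k}k4^{-k}$. Let $L(z)=L_0+\sum_kE_k4^k\binom{2k}k^{-1}z^{2k}$. Its leading coefficient is positive, so $L\ge0$ for large enough $L_0$. Then $P(w)=L_0+E(w)+16|w|$ for every phase, which proves the claim.

(d) We have $\mathbb E\chi_{25}=25\pi/(2(n+1))<40/n$. So $\chi_{25}\le80/n\le\pi/4$ with probability at least $\frac12$. Fix such phases. Then $w^*=(z/a_1)e_1$, where $z=8-1/a_1\ge8-\sqrt2$.

Spread the same prediction over the next 24 features:

$$u=\sum_{j=2}^{25}\frac z{24a_j}\,e_j.$$

This point satisfies

$$\|u\|^2\le\frac{z^2}{12},\qquad\|w^*-u\|\ge\|w^*\|\ge z,\qquad P(u)-P^*\le z\Big(\frac1{a_{25}}-1\Big)\le\frac{6400z}{n^2}.$$

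Sum (16) over $T$ steps, using $P(0)=32$ and $P\ge P^*\ge0$. This gives

$$\mathbb E\|w^T-u\|^2\le\|u\|^2+\frac{64}\Lambda+\frac{12800\,zT}{\Lambda n^3}.$$

For $\Lambda\ge18$ and $T\le\Lambda n^3/24000$, each of the three terms is at most $z^2/12$. Thus $\mathbb E\|w^T-u\|\le z/2$, and the triangle inequality gives $\mathbb E\|w^T-w^*\|\ge\|w^*\|/2$. ∎
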